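# Counting Reversals: Rank-Weighted Welfare under Population Replication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replicating two societies can reverse their ranking under a rank-weighted welfare function. We ask how many times this can happen. For positive rank weights that do not depend on population size, we prove a dichotomy. The number of reversals is bounded over all comparisons exactly when the cumulative weights are, from some rank on, a finite linear combination of terms $n^s(\log n)^r$, with $s$ real and $r$ a nonnegative integer. For all other weights and every sufficiently large $N$, some comparison of $N$-person societies reverses at least $N-1$ times. Geometric rank discounting attains this bound exactly. We list the rules with at most one reversal. We also determine all orderings that arise in the limit of large replication, among rules whose number of reversals is bounded at each fixed population size.

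---

If two societies are each replaced by several copies of themselves, should the comparison between them change? If a theory lets it change once, can it change back? How often? And which ordering remains when the number of copies is large?

Wei [15, Theorem 3] shows that geometric discounting by rank agrees with leximin after sufficient replication, and treats the resulting reversals as an objection to it. The classical response is to forbid any dependence on replication. Donaldson and Weymark [6] showed that this leaves only the single-parameter Gini family. To our knowledge, the ground between these two results has not been studied.

We consider rules given by one sequence of positive rank weights. Let $R(N)$ be the largest number of times that successive replications reverse a comparison of two $N$-person societies. The paper has two main results.

1. **The number of reversals (Theorem 1).** Either $R$ is bounded, or $R(N)\ge N-1$ for all large $N$. The first case occurs exactly when the cumulative weights are eventually a finite combination of real powers times nonnegative integer powers of the logarithm. Geometric discounting has $R(N)=N-1$.
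2. **The limit ordering (Theorem 2).** Suppose $R(N)$ is finite for each $N$. Then large replications lead either to leximax or to a lexicographic ordering built from single-parameter Gini formulas with decreasing real exponents, their derivatives in the exponent, and possibly a final comparison of the gaps between adjacent utilities. We determine exactly which such orderings occur.

Section 1 gives two examples, and Section 2 sets up the problem and discusses earlier work. Section 3 turns bounds on reversals into asymptotic information about the weights. Sections 4 and 5 prove the two theorems. Proofs of two standard lemmas are left to the appendix.

## 1. Motivating Examples

### 1.1 A Verdict That Returns

Give the $i$-th worst-off person the weight $\delta^{i-1}$, where $0<\delta<1$. This is the rule called IRBD in [15]. Take $\delta=1/2$ and compare
$$x=(2,2,25),\qquad y=(1,10,10).$$
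With $n$ copies of each society, the welfare difference is a positive multiple of
$$1-8\cdot2^{-n}+15\cdot4^{-n}=(1-3\cdot 2^{-n})(1-5\cdot 2^{-n}).$$
So $x$ is better with one copy, $y$ is better with two, and $x$ is better with three or more.

In general, let $d_1,\dots,d_N$ be the differences between the ordered utilities of two $N$-person societies. With $n$ copies the welfare difference is
$$\frac{1-\delta^n}{1-\delta}\sum_{j=1}^N d_j(\delta^n)^{j-1}.$$
The sum is an arbitrary polynomial of degree at most $N-1$, evaluated along a strictly decreasing sequence. Hence the largest possible number of reversals is exactly $N-1$.

### 1.2 Finite Total Weight with a Single Reversal

One attraction of geometric discounting is that its weights are summable. A good society then cannot be outweighed by ever more people at a sufficiently low positive utility [1]. One might suspect that repeated reversals are the price of summability.

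Consider, however, the weights $1,\frac12,\frac16,\frac1{12},\dots$, whose first $n$ terms sum to $2-1/n$. For any two societies of the same size, the welfare difference with $n$ copies has the form $A+B/n$. This rule favors the worse-off, has summable weights, and never reverses a verdict more than once.

## 2. Reversals within the SWF Framework

### 2.1 Formal Set-up

For a utility profile $x\in\mathbb R^N$, let $x_{(1)}\le\dots\le x_{(N)}$ be its order statistics. Let $x^{(n)}\in\mathbb R^{nN}$ be its $n$-fold replication.

**Definition 1 (Rank-weighted rule).** A *rule* is a sequence of weights $w_1,w_2,\ldots>0$. Its social welfare function and its cumulative weights are
$$W(x)=\sum_{i=1}^N w_ix_{(i)},\qquad F(n)=\sum_{i=1}^n w_i .$$

No further condition is placed on the weights. For a real sequence $g$, let $\operatorname{ch}(g)$ be its number of sign changes after zero terms are deleted.

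**Definition 2 (Reversal number).**
$$R(N)=\sup_{x,y\in\mathbb R^N}\operatorname{ch}\Bigl(\bigl(W(x^{(n)})-W(y^{(n)})\bigr)_{n\ge1}\Bigr).$$

Rules that count ranks from the top reduce to these by $x\mapsto-x$ and have the same reversal numbers. The ordinary Gini weights, counted from the top, have $F(n)=n^2$.

Let $\mathcal D_N$ be the space of real Dirichlet polynomials $Q(z)=\sum_{j=1}^Nc_jj^z$, and let $\mathcal D=\bigcup_N\mathcal D_N$. These act on sequences by
$$Q[g](n)=\sum_jc_j\,g(jn),$$
and $(PQ)[g]=P[Q[g]]$. Put $\mathcal V=\mathcal D[F]=\{Q[F]:Q\in\mathcal D\}$.

To a pair $x,y\in\mathbb R^N$ we attach
$$d_j=x_{(j)}-y_{(j)},\qquad d_{N+1}=0,\qquad c_j=d_j-d_{j+1},\qquad Q(z)=\sum_{j=1}^N c_jj^z .$$
Note that $Q=0$ exactly when $x$ is a permutation of $y$.

**Lemma 1 (Reduction).** *We have $W(x^{(n)})-W(y^{(n)})=Q[F](n)$, and every $Q\in\mathcal D_N$ comes from a pair of positive profiles. Consequently $R$ is nondecreasing, and*
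$$R(N)=\sup_{Q\in\mathcal D_N}\operatorname{ch}(Q[F])\ \ge\ \dim\mathcal D_N[F]-1. \tag{1}$$

*Proof.* The copies of $x_{(j)}$ carry total weight $F(jn)-F((j-1)n)$, where $F(0)=0$. Summation by parts gives the identity. Any vector $d$, and hence any $c$, is obtained from $y_j=Mj$ and $x=y+d$ with $M$ large.

If a space of sequences has dimension $r$, evaluation at some $r$ indices maps it onto $\mathbb R^r$. Prescribing alternating signs at these indices gives the inequality. ∎

**Definition 3 (Power-log function).** A *power-log function of order $\nu$* is a nonempty finite sum
$$\Phi(n)=\sum_b n^{\sigma_b}p_b(\log n),\qquad \nu=\sum_b(1+\deg p_b),$$
with distinct real $\sigma_b$ and nonzero real polynomials $p_b$.

For a polynomial $p$, Taylor's formula gives
$$Q\bigl[n^sp(\log n)\bigr]=n^s\sum_{r\ge0}\frac{Q^{(r)}(s)}{r!}\,p^{(r)}(\log n). \tag{2}$$
Thus $Q[\Phi]$ is zero or a power-log function of order at most $\nu$. It is zero exactly when $Q$ vanishes at each $\sigma_b$ to order at least $1+\deg p_b$.

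### 2.2 Background

Up to normalization and the usual monotonicity requirement on weights, the rules of Definition 1 are the single-series Ginis of Donaldson and Weymark [6], axiomatized by Bossert [3]. In population ethics, geometric weights appear in Sider [13] and in Asheim and Zuber [1], and Pivato [11] studies more general rank-additive rules.

Exact replication invariance makes $F/F(1)$ completely multiplicative. Since $F$ is increasing, it is then a power, by the theorem of Erdős on monotone additive functions [7]. Theorem 1 extends this rigidity from one power to finite sums.

The array $(F(jn))_{j,n}$ is a Helson matrix, and Perfekt and Pushnitski [10] classify those of finite rank. Their class allows arbitrary completely multiplicative functions. Our problem differs in two ways: arithmetic solutions must be excluded, and we will have only one linear relation among the rows to start from.

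Decreasing lists of exponents, with logarithms at repeated exponents, are familiar from higher-order regular variation; see de Haan and Stadtmüller [5] and Omey and Segers [9]. That theory starts from an assumed asymptotic expansion of a function of a real variable. Here the expansion has to be derived from a count of sign changes, using integer dilations only.

### 2.3 A Counter-example and an Axiom

The weakest natural requirement is that each comparison eventually settles. This permits rules with no plausible ethical reading.

Let $\Omega(n)$ be the number of prime factors of $n$, counted with multiplicity. Put $\chi(n)=2^{-\Omega(n)}$ and $F(n)=2n+\chi(n)$. The weights are positive, and
$$Q[F](n)=2nQ(1)+\chi(n)\sum_jc_j\chi(j).$$
Every comparison settles. Total utility decides first, and ties are broken according to the prime factorizations of the ranks.

The reversal number detects the defect. The space $\mathcal D_2[F]$ contains $\chi(n)-\eta n$ for every $\eta>0$. For $\eta^{-1/2}<n<(2\eta)^{-1}$, this sequence is positive at primes and negative at powers of $2$. By Bertrand's postulate, its number of sign changes is unbounded as $\eta\downarrow0$. Hence $R(2)=\infty$. This motivates the following condition.

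**Axiom (Finite Reversal).** $R(N)<\infty$ for every $N$.

The axiom places no restriction on how fast $R$ grows.

## 3. Asymptotics of the Cumulative Weights

### 3.1 Analytical Preliminaries

The first lemma is classical; see [12, Part V]. The second is an elementary fact about linear recurrences.

**Lemma 2 (Real zeros).** *If the $\sigma_b$ are distinct reals and the $p_b$ are nonzero real polynomials, then $\sum_bp_b(t)e^{\sigma_bt}$ has at most $\sum_b(1+\deg p_b)-1$ real zeros, counted with multiplicity.*

In particular, a nonzero $Q\in\mathcal D_N$ has at most $N-1$ real zeros, and a power-log function of order $\nu$ has at most $\nu-1$ positive zeros.

**Lemma 3 (Inverting a recurrence).** *Let $(Ea)(i)=a(i+1)$, let $\rho_1,\dots,\rho_l\ge\rho>0$, and let $a(i)=o(\rho^i)$. Put $a^*=\prod_r(E-\rho_r)a$.*

1. *If $a^*$ is eventually zero, so is $a$.*
2. *If $a^*(i)/b(i)\to A\in\mathbb R$ and $b(i+1)/b(i)\to\beta\in[0,\rho)$, then $a(i)/b(i)\to A/\prod_r(\beta-\rho_r)$.*

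*Proofs.* See Appendix A.

Call a sequence *null* if it is eventually zero. A sequence $g$ that is eventually positive or eventually negative has *index* $s\in[-\infty,\infty]$ if
$$g(an)/g(bn)\longrightarrow(a/b)^s\qquad\text{for all integers }a>b\ge1.$$
The limit is read as $0$ when $s=-\infty$ and as $\infty$ when $s=\infty$. For such $g$ and nonzero $Q=\sum c_jj^z$, the definition gives
$$Q[g]/g\to Q(s)\qquad\text{if $s$ is finite}, \tag{3}$$
$$Q[g](n)\sim c_j\,g(jn)\qquad\text{if } s=\pm\infty, \tag{4}$$
$$|g(2^i)|^{1/i}\to2^s. \tag{5}$$
In (4), $j$ is the largest integer with $c_j\ne0$ if $s=\infty$, and the smallest if $s=-\infty$.

### 3.2 From Sign Changes to Regular Variation

**Finite Reversal is assumed throughout the rest of Section 3.**

**Lemma 4 (Comparability).** *Let $g,h\in\mathcal V$.*

1. *There is $K$ such that $\operatorname{ch}(g/F-y)\le K$ for every real $y$.*
2. *The sequence $g$ is eventually positive, eventually negative, or null.*
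3. *If $h$ is not null, then $g/h$ converges in $[-\infty,\infty]$.*

*Proof.* If $g\in\mathcal D_N[F]$, then $g-yF\in\mathcal D_N[F]$. So (1) gives part 1 with $K=R(N)$.

Since $g$ has finitely many sign changes, we may suppose it is eventually nonnegative. If it had infinitely many zero terms and infinitely many positive terms, we could choose $K+2$ indices alternating between the two kinds. A small $y>0$ would then contradict part 1. This proves part 2.

For part 3, any $y$ strictly between $\liminf g/h$ and $\limsup g/h$ would give $g-yh\in\mathcal V$ infinitely many sign changes. ∎

By Lemma 4, limits of ratios in $\mathcal V$, and the question whether an element is null, can be decided along the powers of $2$. With (5) this gives, for elements of $\mathcal V$ that have indices,
$$\operatorname{index}(g)<\operatorname{index}(h)\ \Longrightarrow\ g/h\to0. \tag{6}$$

The next lemma plays the role of Karamata's characterization and uniform convergence theorems [2]. Its variation bound is Banach's indicatrix argument.

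**Lemma 5 (Regular variation).** *The sequence $F$ has an index $s_1\in[0,\infty]$. If $s_1<\infty$, every non-null $g\in\mathcal V$ has an index $s\in[-\infty,s_1]$. If moreover $s$ is finite, then for every $C>1$,*
$$\sup_{n\le m\le Cn}\left|\frac{g(m)}{g(n)}-\Bigl(\frac mn\Bigr)^s\right|\to0,
\qquad
\sum_{n\le m\le Cn}|g(m+1)-g(m)|=O(|g(n)|). \tag{7}$$

*Proof.* **Step 1: The index of $F$.** Let $h$ be an eventually positive sequence for which all the limits
$$\psi(a/b)=\lim_n h(an)/h(bn)\in[0,\infty]$$
exist. They depend only on $a/b$. They satisfy $\psi(qr)=\psi(q)\psi(r)$ unless the product is $0\cdot\infty$.

Suppose $\psi\ge1$ on the rationals above $1$. Then $\psi$ is multiplicative and nondecreasing there. Hence $2^v\le q^u<2^{v+1}$ implies $\psi(2)^v\le\psi(q)^u\le\psi(2)^{v+1}$. Letting $u\to\infty$ shows that $h$ has index $\log_2\psi(2)\in[0,\infty]$. If instead $\psi\le1$ on the rationals above $1$, the same argument applied to $1/h$ shows that $h$ has an index.

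For $h=F$ the limits exist by Lemma 4, and $\psi\ge1$ above $1$ because $F$ increases.

**Step 2: The index of $g$.** Let $s_1<\infty$. We may take $g$ eventually positive. Put $h=g/F$, and let $K$ be as in Lemma 4. The limits $\psi$ exist for $h$, by Lemma 4 and the finiteness of $s_1$.

Suppose $\psi(q)>1>\psi(r)$ for some rationals $q,r>1$. Using powers of $q$ and $r$, choose $t_1<\dots<t_{K+2}$ with $\psi(t_i)$ alternately above and below $1$. Let $n$ be a large multiple of their common denominator. Then the numbers $h(t_in)-h(n)$ alternate in sign, contrary to the choice of $K$.

So Step 1 applies, and $h$ has an index $\sigma$. By (3), $h$ is bounded, so $\sigma\le0$ by (5). Thus $g$ has index $s_1+\sigma$.

**Step 3: Uniformity.** Both properties in (7) pass to products. It is therefore enough to prove them for $F$ and for $g/F$. Each is an eventually positive sequence $h$ of finite index $\sigma$, with $\operatorname{ch}(h-y)\le K$ for some $K$ and all $y$.

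If the first property fails, there are $n_i\to\infty$ and $m_i$ with
$$m_i/n_i\to\xi\in[1,C],\qquad h(m_i)/h(n_i)\to\eta\,\xi^\sigma,\qquad\eta\in[0,\infty]\setminus\{1\}.$$
Choose $y$ strictly between $1$ and $\eta$. Choose $\epsilon>0$ so that, for $1\le\tau\le1+\epsilon$, neither $\tau^\sigma$ nor $\eta\tau^\sigma$ reaches $y$. For a sufficiently large $L$ there are positive integers $a_l,b_l$ with
$$L\le b_1<a_1\xi<b_2<a_2\xi<\dots<b_{K+1}<a_{K+1}\xi\le(1+\epsilon)L.$$
For large $i$ we then have $b_1n_i<a_1m_i<b_2n_i<\cdots$, while
$$\frac{h(b_ln_i)}{L^\sigma h(n_i)}\to\Bigl(\frac{b_l}L\Bigr)^\sigma,\qquad
\frac{h(a_lm_i)}{L^\sigma h(n_i)}\to\eta\Bigl(\frac{a_l\xi}L\Bigr)^\sigma .$$
The two families of limits lie on opposite sides of $y$. So $h-yL^\sigma h(n_i)$ has at least $2K+1$ sign changes, a contradiction.

**Step 4: Variation.** By Step 3, there is $C'$ with $0<h(m)\le C'h(n)$ whenever $n$ is large and $n\le m\le Cn+1$. Any level $y$ lies strictly between $h(m)$ and $h(m+1)$ for at most $K$ values of $m$. Integrating over $y$ gives
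$$\sum_{n\le m\le Cn}|h(m+1)-h(m)|\le KC'h(n).\qquad∎$$

### 3.3 Successive Exponents

**Remark (Overview of the strategy).** Once $F$ has a finite index $s_1$, the operator $2^z-2^{s_1}$ removes its leading behavior. The remainder is again in $\mathcal V$, so we can repeat. The difficulty is to show that dilation by $2$ controls dilation by every other integer. When the index drops, Lemma 3 does this. When it repeats, we need the following analogue of l'Hôpital's rule, proved by integrating against Peano kernels [4].

**Lemma 6 (Repeated exponent).** *Let $s_1<\infty$, and let $g\in\mathcal V$ have finite index $s$. Let $P,Q\in\mathcal D$ vanish at $s$ to order at least $m\ge1$, with $P^{(m)}(s)\ne0$. If $P[g]$ is non-null and has index $s$, then*
$$\frac{Q[g]}{P[g]}\longrightarrow\frac{Q^{(m)}(s)}{P^{(m)}(s)} .$$

*Proof.* By (3) and (6), $Q[g]$ is null or has index at most $s$. If it is null or has smaller index, then $(P+Q)[g]\sim P[g]$ has index $s$. The claims for $Q$ and for $P+Q$ are equivalent. We may therefore assume that $Q[g]$ has index $s$.

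**Step 1: Kernels.** For $A=\sum a_jj^z\in\mathcal D_N$ vanishing at $s$ to order at least $m$, define
$$\kappa_A(u)=\frac1{(m-1)!}\sum_{j>u}a_j\,(j/u)^s\bigl(\log(j/u)\bigr)^{m-1}\qquad(u>0).$$
For $u<1$ the sum is the $(m-1)$-st derivative of $u^{-z}A(z)$ at $z=s$, which is zero. So $\kappa_A$ is bounded and supported in $[1,N]$. Termwise integration gives
$$\int_1^Nu^s\kappa_A(u)\,\frac{du}u=\frac{A^{(m)}(s)}{m!}. \tag{8}$$
Take $N$ with $P,Q\in\mathcal D_N$, and write $Q=\sum c_jj^z$. The definition gives $\kappa_{PQ}(u)=\sum_jc_j\kappa_P(u/j)$. Hence
$$J(n):=\int_1^{N^2}g(\lfloor nu\rfloor)\kappa_{PQ}(u)\,\frac{du}u
=\int_1^N\sum_jc_j\,g(\lfloor jnv\rfloor)\,\kappa_P(v)\,\frac{dv}v .$$

**Step 2: Rounding.** On an interval $l/n\le v<(l+1)/n$,
$$\bigl|g(\lfloor jnv\rfloor)-g(j\lfloor nv\rfloor)\bigr|\le\sum_{jl\le r<j(l+1)}|g(r+1)-g(r)|.$$
These intervals have length $1/n$. Summing over $n\le l<Nn$ and using the variation bound in (7), we obtain
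$$J(n)=\int_1^NQ[g](\lfloor nv\rfloor)\,\kappa_P(v)\,\frac{dv}v+O(|g(n)|/n).$$
Now apply the uniform convergence in (7) to $Q[g]$, and use (8):
$$J(n)=Q[g](n)\left(\frac{P^{(m)}(s)}{m!}+o(1)\right)+O(|g(n)|/n).$$

**Step 3: Symmetry.** The definition of $J$ is symmetric in $P$ and $Q$. So also
$$J(n)=P[g](n)\left(\frac{Q^{(m)}(s)}{m!}+o(1)\right)+O(|g(n)|/n).$$
Since $g$ and $P[g]$ have the same index, (5) gives $g(n)/n=o(|P[g](n)|)$ along $n=2^i$. Comparing the two expressions for $J$ proves the claim along the powers of $2$. Lemma 4 extends it to all $n$. ∎

Suppose $s_1<\infty$. Set $\pi_0=1$ and $G_0=F$. Given finite $s_1,\dots,s_k$, define
$$\pi_k(z)=\prod_{i\le k}(2^z-2^{s_i}),\qquad G_k=\pi_k[F].$$
If $G_k$ is null, stop. Otherwise let $s_{k+1}$ be its index, and stop if $s_{k+1}=-\infty$. By (3), $G_k/G_{k-1}\to0$, so (6) gives $s_1\ge s_2\ge\cdots$.

Let $\mathcal I_k$ be the set of $Q\in\mathcal D$ that vanish at $s_1,\dots,s_k$, counted with multiplicity. Thus $\mathcal I_0=\mathcal D$. For $Q\in\mathcal I_k$, the quotient $Q/\pi_k$ is analytic on the real line.

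**Proposition 1 (Successive exponents).** *Let $s_1<\infty$, let $G_k$ be defined, and let $Q=\sum c_jj^z\in\mathcal I_k$.*

*(a) If $s_{k+1}$ is finite, then $Q[F]/G_k\to(Q/\pi_k)(s_{k+1})$.*

*(b) If $s_{k+1}=-\infty$, $Q\neq0$, and $j$ is least with $c_j\ne0$, then $Q[F](n)\sim c_jG_k(jn)\big/\prod_{i\le k}(-2^{s_i})$.*

*(c) If $G_k$ is null, then $Q[F]$ is null.*

*Proof.* We use induction on $k$. The case $k=0$ is (3). Let $k\ge1$. Since $(Q/\pi_{k-1})(s_k)=0$, part (a) at stage $k-1$ gives $Q[F]=o(|G_{k-1}|)$.

Put $a(i)=Q[F](2^i)$. For each $l\le k$, commutativity gives
$$\prod_{r\le l}(E-2^{s_r})\,a(i)=Q[G_l](2^i). \tag{9}$$
By Lemma 4, it suffices to prove the conclusions along the powers of $2$.

**Case 1: $G_k$ is null or $s_{k+1}<s_k$.** Put $\rho=2^{s_k}$. The increments of $\rho^{-i}G_{k-1}(2^i)$ are $\rho^{-i-1}G_k(2^i)$. They are absolutely summable, by (5) or because $G_k$ is null. Hence $G_{k-1}(2^i)=O(\rho^i)$, and so $a(i)=o(\rho^i)$.

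Apply Lemma 3 to (9) with $l=k$. Its first part gives (c). For (a), use (3) and take
$$b(i)=G_k(2^i),\qquad\beta=2^{s_{k+1}},\qquad A=Q(s_{k+1}).$$
For (b), use (4) and take $b(i)=G_k(j2^i)$, $\beta=0$ and $A=c_j$.

**Case 2: $s_{k+1}=s_k=s$.** Let $l<k$ be the number of exponents larger than $s$, and put $P=(2^z-2^s)^{k-l}$. Both $G_l$ and $P[G_l]=G_k$ have index $s$. Lemma 6 gives
$$Q[G_l]/G_k\to(Q/P)(s).$$
If $l=0$, this is (a). Otherwise put $\rho=2^{s_l}>2^s$. Since $G_{k-1}$ has index $s$, we have $a(i)=o(\rho^i)$. Apply Lemma 3 to (9) with $b(i)=G_k(2^i)$ and $\beta=2^s$. The resulting limit is $(Q/P)(s)/\pi_l(s)=(Q/\pi_k)(s)$. ∎

## 4. An Impossibility Theorem for Rare Reversals

### 4.1 The Dichotomy

**Theorem 1 (Bounded reversals, or at least $N-1$).** *For any rule in the sense of Definition 1, the following are equivalent.*

*(i) $\sup_NR(N)<\infty$.*

*(ii) $R(N)\le N-2$ for infinitely many $N$.*

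*(iii) Finite Reversal holds, and some two profiles of the same size, not permutations of each other, tie under all sufficiently large replications.*

*(iv) There are a power-log function $\Phi$ and an integer $n_0\ge1$ such that $F(n)=\Phi(n)$ for all $n\ge n_0$.*

*If (iv) holds and $\Phi$ has order $\nu$, then*
$$\nu-1\le R(N)\le\nu+n_0-2\qquad(N\ge\nu). \tag{10}$$
*If (iv) fails, then $R(N)\ge N-1$ for all sufficiently large $N$, and for every $N$ when Finite Reversal holds.*

*Proof.* **Step 1: From few reversals to a permanent tie.** Clearly (i) implies (ii). Assume (ii). Since $R$ is nondecreasing, Finite Reversal holds. If $R(N)\le N-2$, then (1) gives $\dim\mathcal D_N[F]<N$. So $Q[F]=0$ for some nonzero $Q\in\mathcal D_N$, which proves (iii).

**Step 2: The list of exponents terminates.** Assume (iii), so that $Q[F]$ is null for some $Q\ne0$. By (4), $s_1$ is finite.

Suppose $Q\in\mathcal I_k$ and $G_k$ is not null. Proposition 1(b) excludes $s_{k+1}=-\infty$. Proposition 1(a) then gives $(Q/\pi_k)(s_{k+1})=0$, that is, $Q\in\mathcal I_{k+1}$. By Lemma 2, $Q$ has finitely many real zeros, counted with multiplicity. Hence there are $k\ge1$ and $n_0$ with
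$$\pi_k[F](n)=0\qquad(n\ge n_0).$$

**Step 3: Identifying $F$.** For large $i$, the sequence $F(2^i)$ satisfies the linear recurrence with characteristic roots $2^{s_1},\dots,2^{s_k}$. So $F(2^i)=\Phi(2^i)$ for large $i$, where $\Phi$ is a combination of functions $n^s(\log n)^r$ with $r$ less than the multiplicity of $s$ in $s_1,\dots,s_k$. By (2), every element of $\mathcal I_k$ annihilates $\Phi$. Put $D=F-\Phi$.

Fix an integer $j\ge n_0$. By Hermite interpolation, there is a polynomial $H$ such that $t^{\log_2j}-H(t)$ vanishes at $2^{s_1},\dots,2^{s_k}$, with multiplicity. Then
$$Q_j(z)=j^z-H(2^z)\in\mathcal I_k.$$
By Proposition 1(c), $Q_j[D]=Q_j[F]$ is null. Since $D(2^i)=0$ for large $i$, it follows that $D(j2^i)=0$ for large $i$.

For $n\ge n_0$, the equation $\pi_k[D](n)=0$ expresses $D(n)$ as a linear combination of $D(2n),\dots,D(2^kn)$, because the coefficient of $D(n)$ is nonzero. Downward induction on $i$ now gives $D(j)=0$. This proves (iv).

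**Step 4: The bounds.** Assume (iv). For $n\ge n_0$ we have $Q[F](n)=Q[\Phi](n)$. By (2) and Lemma 2, this part of the sequence has at most $\nu-1$ sign changes. The first $n_0-1$ terms add at most $n_0-1$ more. This proves (i) and the upper bound in (10).

If $Q\in\mathcal D_\nu$ and $Q[F]=0$, then $Q[\Phi]=0$ by Lemma 2. By (2), $Q$ then has at least $\nu$ real zeros, so $Q=0$. Thus $\dim\mathcal D_\nu[F]=\nu$, and (1) gives the lower bound.

Finally, suppose (iv) fails. Then (ii) fails, so $R(N)\ge N-1$ for all large $N$. Under Finite Reversal, even one $N$ with $R(N)\le N-2$ would give (iii), as in Step 1. ∎

Section 1.1 shows that the bound $N-1$ is attained for every $N$. Thus no rule outside the family (iv) has fewer reversals than geometric discounting at large population sizes.

**Remark (The hypotheses are needed).** In (iii), Finite Reversal cannot be weakened to the requirement that each comparison settles. The rule of Section 2.3 has $\dim\mathcal V=2$, so it has permanent ties between three-person profiles, yet $R(2)=\infty$.

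In (ii), a single value of $N$ need not suffice. The increasing function
$$F(n)=n\bigl(1+\tfrac1{20}\sin(2\pi\log_2n)\bigr)$$
satisfies $F(2n)=2F(n)$, so $R(2)=0$. But $F(n)-n$ has infinitely many zeros and is not null, so (iv) fails by Lemma 2.

### 4.2 At Most One Reversal

Part 1 below is the Donaldson–Weymark family, included for comparison.

**Corollary 1.** *Consider a rule in the sense of Definition 1.*

1. *No comparison ever reverses if and only if $F(n)=an^s$ with $a,s>0$.*
2. *No comparison reverses more than once if and only if, for all $n\ge1$, $F(n)$ has one of the forms*
$$an^s+bn^t,\qquad(a+b\log n)\,n^s,\qquad an^s+b\,\mathbf 1_{\{n=1\}}$$
*with real parameters.*
3. *The weights are summable and no comparison reverses more than once if and only if $F(n)=a-bn^{-t}$ with $a>b>0$ and $t>0$.*

*Proof.* The listed forms satisfy the stated bounds by (10) and the monotonicity of $R$.

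Conversely, suppose $R$ is bounded. Write $F=\Phi+D$, where $\Phi$ has order $\nu$ and $D$ is null. By (2) and Lemma 2, the space $\mathcal D[\Phi]$ has dimension $\nu$ and contains no nonzero null sequence. Dilation by any $j$ is injective on this space, hence bijective. For large $j$ we have $F(j\,\cdot)=\Phi(j\,\cdot)$. Therefore $\mathcal V\supset\mathcal D[\Phi]$, and so $D\in\mathcal V$. If $D\ne0$, dilating it by the largest point of its support shows that $\mathbf 1_{\{n=1\}}\in\mathcal V$.

By (1), $\dim\mathcal V\le1+\sup R$. If $\sup R=0$, this forces $D=0$ and $\nu=1$. If $\sup R\le1$, then either $D=0$ and $\nu\le2$, or $\nu=1$ and $D$ is a multiple of $\mathbf 1_{\{n=1\}}$. This proves parts 1 and 2.

For summable weights, $F$ is positive and increases strictly to a finite limit. Among the forms in part 2, only those in part 3 do so. ∎

## 5. A Representation Theorem for Limit Orderings

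### 5.1 Cascades

A rule has a *limit ordering* if, for every pair of profiles of the same size, the verdict (better, worse or tied) is the same under all sufficiently large replications. The limit ordering is that eventual verdict. Under Finite Reversal it exists, by Lemma 4.

An ordering is *Paretian* if raising one person's utility gives a strictly better profile. Every limit ordering is Paretian, since the weights are positive.

For real $s$ and an integer $r\ge0$, let $f(i)=i^s(\log i)^r$ for $i\ge1$, and $f(0)=0$. Define
$$S_{s,r}(x)=\sum_{i=1}^N\bigl(f(i)-f(i-1)\bigr)x_{(i)},\qquad\Gamma_j(x)=x_{(j+1)}-x_{(j)}\quad(j<N).$$
Here $S_{1,0}$ is total utility and $S_{0,0}$ is the lowest utility. For $s>0$, $S_{s,0}$ is a single-parameter Gini welfare function, and $S_{s,r}$ is its $r$-th derivative in $s$. In the notation of Lemma 1,
$$S_{s,r}(x)-S_{s,r}(y)=Q^{(r)}(s),\qquad\Gamma_j(x)-\Gamma_j(y)=-c_j .$$

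**Definition 4 (Cascade).** A *block* is a list of criteria of one of three kinds, with a sign $\varepsilon\in\{1,-1\}$.

- A *finite block* of exponent $s$ and length $m\ge1$ is $\varepsilon S_{s,0},\dots,\varepsilon S_{s,m-1}$.
- An *infinite block* of exponent $s$ and type $p\in\{0,1,\dots,\infty\}$ is $\varepsilon(-1)^{\max(r-p,0)}S_{s,r}$ for $r=0,1,2,\dots$
- A *gap block* is $\varepsilon\Gamma_1,\dots,\varepsilon\Gamma_{N-1}$. Its exponent is $-\infty$.

A *cascade* is a nonempty finite or infinite sequence of blocks with strictly decreasing exponents. It does not begin with a gap block, and an infinite block can only come last. It ranks two profiles of the same size by the first criterion on which they differ, and declares a tie if there is none.

For example, leximin is the cascade consisting of $S_{0,0}$ followed by the positive gap block. *Leximax* compares order statistics from the best-off person downward.

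### 5.2 The Representation

We use one external result. The real field with exponentiation is o-minimal (Wilkie [16], building on Khovanskii [8]). Consequently, in a family of subsets of $\mathbb R$ definable in that structure, the number of connected components is uniformly bounded [14, Chapter 3].

**Theorem 2 (Classification of limit orderings).** *The limit orderings of rules satisfying Finite Reversal are exactly leximax and the Paretian cascades.*

*Proof.* Steps 1 and 2 prove necessity. Steps 3 to 5 construct a rule for each listed ordering.

**Step 1: The list of criteria.** If $s_1=\infty$, then by (4) the eventual sign of $Q[F]$ is that of the last nonzero $c_j$. This equals the last nonzero $d_j$, so the limit ordering is leximax.

Let $s_1<\infty$, and let $\gamma_k$ be the eventual sign of $G_k$. Suppose $s=s_{k+1}$ is finite. Let $l$ be the number of exponents larger than $s$, and put $r=k-l$. For $Q\in\mathcal I_k$, the number $(Q/\pi_k)(s)$ is a positive multiple of $(-1)^lQ^{(r)}(s)$. It is zero exactly when $Q\in\mathcal I_{k+1}$. By Proposition 1(a), the limit ordering therefore applies the criteria
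$$(-1)^l\gamma_k\,S_{s_{k+1},\,r}\qquad(k=0,1,\dots)$$
in succession.

If the list of exponents never stops, these criteria decide every $Q\ne0$, by Lemma 2. If it stops with $G_k$ null, the remaining pairs tie, by Proposition 1(c).

If it stops with $s_{k+1}=-\infty$, Proposition 1(b) decides each remaining $Q\neq0$ by the sign of $(-1)^k\gamma_kc_j$, where $j$ is least with $c_j\ne0$. Such a $Q$ has a real zero, so it has at least two terms and $j<N$. This is a gap block.

**Step 2: Signs within a block.** Consider a maximal run $s_{l+1}=s_{l+2}=\dots=s$ of equal finite exponents. Put $u_r(i)=2^{-is}G_{l+r}(2^i)$. Whenever $s_{l+r+1}=s$,
$$u_r(i+1)-u_r(i)=2^{-s}u_{r+1}(i),\qquad|u_r(i)|^{1/i}\to1. \tag{11}$$

Suppose the run has finite length $m$. Then $u_m$ is exponentially small, so $u_{m-1}$ converges. A zero limit would make $u_{m-1}$ exponentially small too, contrary to (11). So the limit is nonzero. Summing (11) repeatedly shows that $u_{m-2},\dots,u_0$ all eventually have the sign of this limit. The run gives a finite block.

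Suppose the run is infinite, and that $u_r$ and $u_{r+1}$ have opposite eventual signs. Then $|u_r|$ eventually decreases, so $u_r$ converges and $u_{r+1}\to0$. The increments of $u_{r+1}$ have the eventual sign of $u_{r+2}$. This must therefore be opposite to the sign of $u_{r+1}$. So once the sign changes, it alternates forever. The run gives an infinite block.

**Step 3: A function for each ordering.** Leximax is the limit ordering of $F(n)=2^n-1$, which has $R(N)=N-1$ by the computation in Section 1.1.

Now fix a Paretian cascade. We work with $t=\log n\ge1$, so that $Q[f](t)=\sum c_jf(t+\log j)$. To a block with finite exponent $s$ attach $f(t)=\varepsilon e^{st}v(t)$, where
$$v(t)=\begin{cases}t^{m-1}&\text{for a finite block of length }m,\\ t^{p-1/2}&\text{for an infinite block of type }p<\infty,\\ e^{\sqrt t}&\text{for an infinite block of type }\infty.\end{cases}$$

Let $Q\ne0$ vanish at $s$ to exact order $r\ge0$. For a finite block with $r\ge m$, we have $Q[f]=0$. In every other case, $v^{(r+1)}(t+h)=o(|v^{(r)}(t)|)$ uniformly for bounded $h$. Taylor's formula then gives
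$$Q[f](t)\sim\varepsilon e^{st}\,\frac{Q^{(r)}(s)}{r!}\,v^{(r)}(t).$$
The eventual sign of $v^{(r)}$ is $+1$ for a finite block and $(-1)^{\max(r-p,0)}$ for an infinite one. So $Q[f]$ vanishes when the block declares a tie. Otherwise it has the sign of the block's verdict and has size $e^{(s+o(1))t}$.

To a gap block attach $f(t)=-\varepsilon\exp(-e^t)$. Then $Q[f]\sim-\varepsilon c_j\exp(-je^t)$, where $j$ is least with $c_j\ne0$. This has the required sign and is smaller than every exponential.

Let $f_1,f_2,\dots$ be the functions attached to the blocks, with exponents $\sigma_1>\sigma_2>\cdots$. If there are finitely many, put $\Psi=\sum f_b$.

If there are infinitely many, all blocks are finite, say of lengths $m_b$. Put $\Psi=\sum a_bf_b$ with $a_1=1$. For $b\ge2$, set $\tau_b=(\sigma_{b-1}+\sigma_b)/2$ and choose $a_b>0$ so small that
$$a_b|f_b(t)|\le2^{-b}\quad(t\in\mathbb C,\ |t|\le b),\qquad a_b|f_b^{(r)}(t)|\le2^{-b}e^{\tau_bt}\quad(t\ge1,\ r\le b).$$
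Then $\Psi$ is entire. For each $B$, the tail $\sum_{b>B}a_bf_b$ and each of its derivatives are $O(e^{\tau_{B+1}t})$.

In both cases, the first block that does not declare a tie determines the eventual sign of $Q[\Psi]$. If all blocks declare a tie, then $Q[\Psi]=0$.

**Step 4: Finite Reversal.** Fix $N$. With finitely many blocks, the sets $\{t\ge1:Q[\Psi](t)>0\}$, for $Q\in\mathcal D_N$, form a family definable in the real exponential field. Their numbers of components are uniformly bounded, and hence so are the numbers of sign changes of $Q[\Psi]$.

With infinitely many blocks, we use compactness of the unit sphere of $\mathcal D_N$. It suffices to bound the number of zeros of $Q[\Psi]$ on $[1,\infty)$ for $Q$ near a given $Q_0\ne0$.

By Lemma 2 there is a first $B$ with $Q_0[f_B]\ne0$. Writing $\partial=d/dt$, we have
$$e^{-\sigma_Bt}\prod_{b<B}(\partial-\sigma_b)^{m_b}\,Q[\Psi]=p_Q(t)+e_Q(t).$$
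Here $p_Q$ is a polynomial of degree less than $m_B$, it depends linearly on $Q$, and $p_{Q_0}\ne0$. The remainder $e_Q$ and each of its derivatives are exponentially small, uniformly for bounded $Q$.

Let $r=\deg p_{Q_0}$, and apply the further operator $\prod_{0\le i<m_B,\ i\ne r}(t\partial-i)$. The result is $\alpha(Q)t^r+o(1)$, uniformly for bounded $Q$, with $\alpha$ linear and $\alpha(Q_0)\ne0$. So there is $t_0$ beyond which it has no zeros, for all $Q$ near $Q_0$.

By Rolle's theorem, each first-order factor lowers the number of zeros by at most one. Hence $Q[\Psi]$ has at most $m_1+\dots+m_B$ zeros beyond $t_0$. On $[1,t_0]$, Rouché's theorem bounds the number of zeros for $Q$ near $Q_0$, because $Q_0[\Psi]$ is entire and not identically zero.

**Step 5: Positive weights.** We show that $\Psi$ and $\Psi'$ are eventually positive. The Pareto property for one-person profiles forces the first block to have sign $+1$. So $\Psi>0$ eventually.

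Raising the higher utility in a two-person profile corresponds to $Q=2^z-1$. The cascade must judge this an improvement, so $\sigma_1\ge0$. There are three cases.

- If $\sigma_1>0$, then $\Psi'\sim\sigma_1\Psi>0$.
- If $\sigma_1=0$ and the first block has at least two criteria, its second criterion must be $+S_{0,1}$, since $Q'(0)>0$. Then $\Psi'\sim v'>0$.
- If the first block is $S_{0,0}$ alone, there must be a second block. It is either the positive gap block, or it has $\sigma_2<0$ and sign $-1$. In both cases $f_2'$ is eventually positive and determines the sign of $\Psi'$.

Choose $n_0\ge3$ with $\Psi,\Psi'>0$ on $[\log n_0,\infty)$. Define $F(n)=\Psi(\log n)$ for $n\ge n_0$, and $F(n)=nF(n_0)/n_0$ for $n<n_0$. The weights are positive, and $Q[F](n)=Q[\Psi](\log n)$ for all $n\ge n_0$. By Steps 3 and 4, this rule satisfies Finite Reversal and has the given cascade as its limit ordering. ∎

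The decreasing order of the exponents is a substantive restriction. Total utility with ties broken by leximin is a cascade, realized by $F(n)=n+1-2^{-n}$. Maximin with ties broken by total utility is not a cascade. Indeed, it has ties between profiles that are not permutations of each other, so a cascade representing it would consist of finitely many finite blocks. Their criteria would span the same space as $S_{0,0}$ and $S_{1,0}$, and total utility would have to come first.

### 5.3 Collapse to Leximin

We can also say exactly how far the conclusion of [15, Theorem 3] extends. This does not require Finite Reversal.

**Proposition 2.** *A rule has leximin as its limit ordering if and only if its weights are summable and the tail $T(n)=\sum_{i>n}w_i$ has index $-\infty$.*

*Proof.* Suppose the condition holds. Then $Q[F]=d_1\sum_iw_i-Q[T]$. If $d_1\ne0$, the first term decides the eventual sign. If $d_1=\dots=d_j=0\ne d_{j+1}$, then (4) gives $Q[F](n)\sim d_{j+1}T(jn)$. This is leximin.

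Conversely, put $B_j(n)=F(jn)-F((j-1)n)$. Take $d_j=1$, $d_{j+1}=-M$ and all other differences zero, with $M$ arbitrary. Leximin then forces $B_{j+1}/B_j\to0$ for every $j$.

In particular, $B_2(2n)=B_3(n)+B_4(n)=o(B_2(n))$. So $T(n)=\sum_{i\ge0}B_2(2^in)$ is finite, and is at most $2B_2(n)$ for large $n$. For $j\ge2$ and large $n$ it follows that
$$T(jn)\le2\sum_{i=j+1}^{2j}B_i(n)=o(B_j(n)),\qquad B_j(n)\le T((j-1)n).$$
Hence $T$ has index $-\infty$. ∎

## 6. Conclusion

A theorist who uses a single sequence of positive rank weights has few options for limiting reversals. Forbidding them leaves the powers. Allowing a fixed number leaves only finite sums of powers and logarithms, apart from finitely many ranks. Every other rule admits at least $N-1$ reversals among $N$-person societies once $N$ is large, so intermediate growth such as $\log N$ or $\sqrt N$ is impossible.

This refines the objection to geometric discounting. Its number of reversals is unbounded, although at large population sizes it is the least possible outside the power-log family. Neither repeated reversal nor collapse to leximin is required by summable weights, since the rules $F(n)=a-bn^{-t}$ avoid both. We have not classified the rules that attain $R(N)=N-1$ for every $N$.

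## Appendix A. Deferred Proofs

**Proof of Lemma 2.** Use induction on $\nu=\sum_b(1+\deg p_b)$. For $\nu=1$ there are no zeros. For $\nu>1$, multiply by $e^{-\sigma_1t}$ and differentiate. The result has the same form, with $\nu-1$ in place of $\nu$. By Rolle's theorem, at most one zero is lost, counting multiplicity. ∎

**Proof of Lemma 3.** Each operator $E-\rho_r$ preserves the property of being $o(\rho^i)$. By induction it therefore suffices to treat $l=1$. Telescoping gives
$$a(i)=-\sum_{v\ge0}\rho_1^{-v-1}a^*(i+v),$$
which proves part 1.

For part 2, choose $\beta'$ with $\beta<\beta'<\rho$. For large $i$ and all $v\ge0$, we have $|b(i+v)/b(i)|\le(\beta')^v$. Dominated convergence yields
$$\frac{a(i)}{b(i)}\to-A\sum_{v\ge0}\rho_1^{-v-1}\beta^v=\frac A{\beta-\rho_1}.\qquad∎$$
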